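# The price of a truthful summary, and a square root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the summarization model of Graves, Ning and Basu, a summary asserts values for $j$ of $v$ binary events, and the reader conditions on what is asserted. The assertions need not be true, and the summarizer with the least semantic loss sometimes lies. We ask how long a truthful summary must be to do as well.

Suppose that each meaning concerns one event, and that no event is almost determined by the others. Then the worst-case answer is $\Theta(\sqrt{jv})$. At this length a truthful summarizer can match any given length-$j$ summarizer in the miss and false alarm probabilities of every event at once. At lengths $k\ge j$ below this order, the worst-case excess loss has order $j/k$. If either assumption is dropped, a length linear in $v$ can be necessary.

## I. Introduction

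Suppose a typhoon occurs with probability $0.1$. Four other phenomena occur independently, each with probability $0.9$ during a typhoon and $0.3$ otherwise. Today's report is the following.

| Phenomenon | Occurred |
|---|---|
| High winds | ✓ |
| Heavy rain | ✓ |
| Low visibility | ✓ |
| Flooding | ✓ |
| Typhoon | |

A reader takes a summary at face value and pictures a day drawn from the resulting conditional distribution. The expected number of phenomena this reader gets wrong is as follows.

| Summary | True? | Expected errors |
|---|---|---|
| No typhoon | yes | 2.8 |
| High winds | yes | 1.9 |
| Typhoon | no | 1.4 |
| High winds, heavy rain | yes | 1.3 |

The best one-line summary is false, and it takes two true lines to beat it.

This is an instance of the model of Graves, Ning and Basu [1]. Their optimal summarizer [1, Corollary 5] minimizes over all summaries of a given length, true or not. In practice one wants a summary to be true, so we ask what that requirement costs: how many true statements are needed to replace $j$ arbitrary ones?

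We know of no earlier treatment of this question. Guo and Spiess [2] study which true features to show to the same kind of naive reader. The selection of genuine observations has also been studied in communication [3] and in teaching [4]. Ladhak et al. [5] examine the faithfulness of summaries empirically.

The closest general tool is the pinning lemma [6], [7], by which a few random coordinates reveal most of what a short message could. Together with the Cover–Hart inequality [8], it recovers the loss of an unrestricted summarizer to within roughly a factor of two (compare Theorem 9). Our main result matches that loss with no factor and no additive error.

The proof has two parts. First, carefully selected true statements imitate any lie, with an error of order $j/k$ at length $k$. Here we write a tilted distribution as a mixture of conditioned ones, an idea taken from field dynamics [9] and negative-fields localization [10]. Second, for most reports the same statements also earn a bonus of order $k/v$. This follows from a Cramér–Rao inequality and a count of sign patterns. The two terms balance at $k\asymp\sqrt{jv}$, and a converse shows that both have the right order.

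## II. Notation

Random variables are in upper case and sets in calligraphic font. Logarithms are natural unless marked, and $h$ is the binary entropy in nats.

The events are $\mathcal V=\{1,\dots,v\}$ and the reports are $\mathcal X=\{0,1\}^v$. A *statement* is a pair $(a,b)\in\mathcal V\times\{0,1\}$, and it is true of $x$ if $x_a=b$. A *summary* $y$ of length $j$ consists of $j$ statements about distinct events. We write $y\subset x$ if all of them are true of $x$, and set $\mathcal X(y)=\{x:y\subset x\}$. Inequalities between distributions are pointwise.

## III. System Model and Justification

A report $X$ is drawn from a known source $p$, so the report history of [1] is not needed. A summarizer of length $j$ is a possibly randomized map from reports to length-$j$ summaries with $p(\mathcal X(y))>0$. The reader forms the *summary interpretation*
$$i_y=p(\,\cdot\mid\mathcal X(y)).$$

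The *semantic weight* $u(x,\mathcal W)\ge0$ is the importance of conveying that $x$ lies in the set $\mathcal W$, called a *meaning*. It is zero unless $x\in\mathcal W$. Put
$$d(x,x')=\sum_{\mathcal W}u(x,\mathcal W)\,1\{x'\notin\mathcal W\},\qquad d(x,q)=\sum_{x'}q(x')\,d(x,x').$$
By [1, Lemma 4], the semantic loss of a summarizer with output $Y$ is $\mathbb E\,d(X,i_Y)$.

**Definition 1.** A summarizer is *truthful* if $Y\subset X$ always. The least semantic losses of unrestricted and truthful summarizers are
$$\ell_j=\mathbb E\min_{|y|=j}d(X,i_y),\qquad \tau_k=\mathbb E\,\tau_k(X),\quad\text{where }\ \tau_k(x)=\min_{|y|=k,\ y\subset x}d(x,i_y).$$
For $k>v$ we set $\tau_k(x)=\tau_v(x)=0$.

We seek the least $k$ for which $\tau_k\le\ell_j$. Our main result makes two assumptions, and Theorems 9 and 10 will show that neither can be dropped.

**Definition 2.** *Event weights* are numbers $w(a,b)\ge0$. They give weight $w(a,b)$ to the meaning $\{x':x'_a=b\}$ whenever it holds, and no weight to other meanings. Thus
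$$d(x,x')=\sum_a w(a,x_a)\,1\{x'_a\ne x_a\}.$$
Write $\bar w_a=w(a,0)+w(a,1)$ and $\|w\|=\sum_a\bar w_a$. The *Hamming weights* are $w(a,b)=1/v$.

Events may thus differ arbitrarily in importance, and missing a typhoon may cost more than imagining one.

**Definition 3.** Let $0<\gamma<1/2$. A source is *$\gamma$-bounded* if it has full support and the conditional probability of each event, given all the others, always lies in $[\gamma,1-\gamma]$.

This is a uniform version of the finite energy condition of percolation theory [11]. It allows strong dependence among the events. It holds for every mixture of product distributions with parameters in $[\gamma,1-\gamma]$. In particular, it holds for an arbitrary source once each event is misrecorded independently with probability $\gamma$.

For such a source, conditioning on only some of the other events also gives a probability in $[\gamma,1-\gamma]$. Hence
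$$\gamma^{|y|}\le p(\mathcal X(y))\le(1-\gamma)^{|y|},\qquad i_y\le\gamma^{-|y|}p. \tag{1}$$
Moreover, $i_y$ is $\gamma$-bounded on the events that $y$ does not mention.

## IV. Results

We first show that true statements can imitate any belief that is not too surprising under the source. For event weights with $\|w\|=1$, a report $x$ with $p(x)>0$, and an integer $t\ge0$, let
$$p^{x}_t(x')\ \propto\ p(x')\,(1-d(x,x'))^t.$$
Let $V_t(x)$ be the variance of $d(x,X')$ when $X'\sim p_t^x$.

**Lemma 4.** *Let $p$ be any source, let $\|w\|=1$, and let $p(x)>0$. For every distribution $q\le e^Rp$ and every $k\ge1$,*
$$\tau_k(x)\le d(x,q)+\frac Rk-\frac1k\sum_{t=0}^{k-1}(t+1)V_t(x).$$

The proof is in Appendix B.

Taking $q=i_y$ shows that $k$ true statements come within $R/k$ of any summary whose surprisal is $R$. They can be chosen without knowing that summary. To close the remaining gap we need a lower bound on the variances.

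One might expect $V_t(x)$ to be at least of order $1/v$, but this fails for some reports. For example, the source $p(x)\propto\exp(-|\sum_ax_a-v/2|)$ is $\frac1{1+e}$-bounded, yet with equal weights the all-ones report has $V_0=O(1/v^2)$. The next lemma shows that the expected order holds on average.

**Lemma 5.** *There are $\kappa\in(0,1)$ and an integer $K\ge2$, depending only on $\gamma$, with the following property. Suppose $p$ is $\gamma$-bounded, $\|w\|=1$, and there are $n\ge Kk$ events with $\bar w_a\ge\omega>0$. Then*
$$\mathbb E\,V_t(X)\ge\kappa n\omega^2\qquad(0\le t<k).$$

The proof is in Appendix C.

Under these hypotheses the two lemmas give, for any family of distributions $q_x\le e^Rp$,
$$\tau_k\le\mathbb E\,d(X,q_X)+\frac Rk-\frac\kappa2\,kn\omega^2. \tag{2}$$
Treating the heaviest events separately leads to the main result.

**Theorem 6.** *There is a constant $C_\gamma$ such that, for every $\gamma$-bounded source, all event weights and all $1\le j\le v$,*
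$$\tau_k\le\ell_j\qquad\text{whenever }k\ge C_\gamma\sqrt{jv}.$$

Because the constant does not depend on the weights, one truthful summarizer can serve all of them. For a summarizer $s$ with output $Y$, draw $X'\sim i_Y$ and put
$$\mathrm{err}_s(a,b)=\Pr(X_a=b,\ X'_a\ne b).$$
For $b=1$ this is the probability that the reader misses event $a$. For $b=0$ it is the probability of a false alarm.

**Corollary 7.** *Let $p$ be $\gamma$-bounded and let $s$ be any summarizer of length $j$. There is a truthful summarizer $s'$ of length $\min\{v,\lceil C_\gamma\sqrt{jv}\rceil\}$ with $\mathrm{err}_{s'}(a,b)\le\mathrm{err}_s(a,b)$ for every $a$ and $b$.*

Both are proved in Appendix D.

The next theorem gives the converse, and also describes what happens at shorter lengths.

**Theorem 8.** *There are $c,C>0$, depending only on $\gamma$, such that for Hamming weights and all $1\le j\le k\le v$,*
$$c\,\frac jk-C\,\frac kv\ \le\ \max_p\,(\tau_k-\ell_j)\ \le\ C\,\frac jk-c\,\frac kv,$$
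*where the maximum is over $\gamma$-bounded sources.*

The proof is in Appendix E.

A length $k<j$ already fails for the uniform source. Theorems 6 and 8 therefore show that the least truthful length which always matches length $j$ is $\Theta(\sqrt{jv})$, with constants depending only on $\gamma$. In particular, one false statement can be worth order $\sqrt v$ true ones, and no more.

Without $\gamma$-boundedness, a lie can assert something nearly impossible, and the reader's interpretation of it can be almost anything. Only a weaker guarantee survives.

**Theorem 9.** *For every source, Hamming weights, $1\le j\le v$ and $k\ge1$,*
$$\tau_k\le2\ell_j(1-\ell_j)+\frac{2j}{k}\ln\frac{2ev}{j}.$$
*The first term and the logarithm are both needed:*

*(a) For $0<\delta<1/2$, some source has $\ell_1\le\delta+1/v$ and $\tau_k\ge2\delta(1-\delta)-(k+1)/v$ for all $k$.*

*(b) If $v=2^{r+1}j$ for an integer $r\ge3$, some source has $\ell_j\le j/v$ and $\tau_k\ge1/8$ for all $k\le jr/4$.*

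The square root law also fails once a meaning may involve two events.

**Theorem 10.** *Let $n$ be large, $j=\lceil24\ln n\rceil$ and $v=n+j$. There are a $\frac14$-bounded source and semantic weights, each of whose meanings depends on two events, such that $\tau_k>\ell_j$ for all $k\le n/100$.*

Both theorems are proved in Appendix F. In Theorem 10 the meanings say only whether two events agree. A lie can convey them by suggesting the opposite of the report, and true statements about these events weaken that suggestion.

## V. Conclusion

For event weights and $\gamma$-bounded sources, requiring truth raises the worst-case length of a summary to the order of the geometric mean of its length and the report's. A summary that is a vanishing fraction of the report can therefore be replaced by a truthful one that is still a vanishing fraction, with no increase in loss.

We have not tried to optimize the dependence on $\gamma$. Our summarizers also use exact knowledge of $p$ and need not be efficient. It would be useful to know when they can be computed quickly, or learned from a report history.

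## Appendix A. Lemmas

**Lemma 11.** *For event weights, $p(x)>0$ and $k\ge0$, we have $\tau_{k+1}(x)\le\tau_k(x)$.*

*Proof.* Assume $k<v$. Let $y\subset x$ have length $k$, and let $D=d(x,X')$ with $X'\sim i_y$. Let $T$ be the sum of $w(a,x_a)$ over the events not mentioned in $y$. If $T=0$, every true extension of $y$ has loss zero.

Otherwise add the statement $(a,x_a)$, choosing the unmentioned event $a$ with probability proportional to $w(a,x_a)\Pr(X'_a=x_a)$. These numbers sum to $\mathbb E(T-D)$, which is positive since $i_y(x)>0$. The expected loss of the extension is
$$\frac{\mathbb E[D(T-D)]}{\mathbb E(T-D)}=\mathbb ED-\frac{\operatorname{Var}D}{\mathbb E(T-D)}\le\mathbb ED.\qquad\blacksquare$$

The next lemma is a standard consequence of [12] and [13].

**Lemma 12.** *Let $\mathcal E\subseteq\mathbb R^n$ be a subspace of dimension $m$, and let $\theta\in\mathbb R^n$. As $\eta$ ranges over $\mathcal E$, the set $\{a:\eta_a>\theta_a\}$ takes at most $\sum_{l\le m}\binom nl$ values.*

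*Proof.* By Sauer's lemma it suffices to show that no $m+1$ coordinates are shattered. On any $m+1$ coordinates there is a nonzero vector $\alpha$ orthogonal to $\mathcal E$. Choose its sign so that either $\alpha\cdot\theta>0$, or $\alpha\cdot\theta=0$ and some $\alpha_a>0$.

Suppose that, on these coordinates, $\eta_a>\theta_a$ exactly when $\alpha_a>0$. Then $-\alpha\cdot\theta=\alpha\cdot(\eta-\theta)\ge0$, strictly if some $\alpha_a>0$. This contradicts the choice of sign. ∎

From now on, fix $\varepsilon\in(0,1/2)$ with $h(\varepsilon)\le\gamma/4$.

**Lemma 13.** *Let $p$ be $\gamma$-bounded and let $y$ be a fixed summary. Let $\mathcal B$ be a set of $n$ events not mentioned in $y$, each with $\bar w_a\ge\omega>0$. Then the reports $x$ for which*
$$\operatorname{Var}_{X'\sim i_y}d(x,X')<\gamma\varepsilon^2n\omega^2/8 \tag{3}$$
*have total probability at most $e^{-\gamma n/2}$ under $p$.*

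*Proof.* Let $X'\sim i_y$. For $a\in\mathcal B$, let $f_a$ be the conditional probability of $X'_a=1$ given the other coordinates, and put
$$\xi_a=\frac{X'_a-f_a}{f_a(1-f_a)}.$$
Conditioning on those other coordinates gives
$$\mathbb E\xi_a=0,\qquad \mathbb E[\xi_aX'_{l}]=1\{l=a\},\qquad \mathbb E\xi_a^2\le2/\gamma.$$
Let $\mathcal E\subseteq\mathbb R^{\mathcal B}$ be spanned by the eigenvectors of $\mathbb E\,\xi\xi^{\mathsf T}$ whose eigenvalues exceed $2/(\gamma\varepsilon)$. The trace is at most $2n/\gamma$, so $\dim\mathcal E\le\varepsilon n$. Note that $\mathcal E$ does not depend on $x$.

Now fix $x$. Up to an additive constant, $d(x,X')=-\sum_az_aX'_a$, where $z_a=w(a,1)$ if $x_a=1$ and $z_a=-w(a,0)$ otherwise. Write $(z_a)_{a\in\mathcal B}=\eta+\zeta$ with $\eta\in\mathcal E$ and $\zeta\perp\mathcal E$. Then
$$\operatorname{Cov}\Big(\sum_az_aX'_a,\ \zeta\cdot\xi\Big)=\|\zeta\|_2^2,\qquad \operatorname{Var}(\zeta\cdot\xi)\le\frac{2\|\zeta\|_2^2}{\gamma\varepsilon}.$$
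By Cauchy–Schwarz, $\operatorname{Var}d(x,X')\ge\gamma\varepsilon\|\zeta\|_2^2/2$.

So (3) implies $\|\zeta\|_2^2<\varepsilon n\omega^2/4$, and then $|\zeta_a|\ge\omega/2$ for fewer than $\varepsilon n$ events. Put $\theta_a=(w(a,1)-w(a,0))/2$, so that $z_a=\theta_a\pm\bar w_a/2$ according as $x_a$ is $1$ or $0$. Whenever $|\zeta_a|<\omega/2$ we therefore have $x_a=1\{\eta_a>\theta_a\}$.

Thus the restriction of $x$ to $\mathcal B$ is within Hamming distance $\varepsilon n$ of a pattern counted by Lemma 12. Since $\sum_{l\le\varepsilon n}\binom nl\le e^{nh(\varepsilon)}$, there are at most $e^{2nh(\varepsilon)}\le e^{\gamma n/2}$ such restrictions. By (1), each has probability at most $e^{-\gamma n}$. ∎

## Appendix B. Proof of Lemma 4

Since $\|w\|=1$, the weights form a probability distribution on statements. For a sequence $I$ of $t$ statements, let $w(I)$ be its probability under independent draws. Let $y(I,x)$ consist of those statements in $I$ that are true of $x$. It is a truthful summary of length at most $t$.

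A single draw is true of $x$ and false of $x'$ with probability $d(x,x')$. Hence
$$\sum_Iw(I)\,1\{y(I,x)\subset x'\}=(1-d(x,x'))^t.$$
Put $A=1-d(x,X')\in[0,1]$ and $M_t=\mathbb E_{X'\sim p}A^t$, which is at least $p(x)>0$. Multiplying the last identity by $p(x')/M_t$ gives
$$p_t^x=\sum_I\pi_x(I)\,i_{y(I,x)},\qquad \pi_x(I)=\frac{w(I)\,p(\mathcal X(y(I,x)))}{M_t}, \tag{4}$$
where $\pi_x$ is a probability distribution.

Let $r_t=M_{t+1}/M_t$, the mean of $A$ under $p_t^x$. By (4) and Lemma 11,
$$\tau_k(x)\le d(x,p_k^x)=1-r_k.$$

We bound $r_k$ using two facts. First, $r_tr_{t+1}$ is the second moment of $A$ under $p_t^x$, so
$$r_{t+1}-r_t=V_t(x)/r_t\ge V_t(x).$$
Second, $p\ge e^{-R}q$ and Jensen's inequality give $\prod_{t<k}r_t=M_k\ge e^{-R}(1-d(x,q))^k$. By the inequality of arithmetic and geometric means,
$$\frac1k\sum_{t<k}r_t\ge e^{-R/k}(1-d(x,q))\ge1-d(x,q)-\frac Rk.$$
The lemma follows on substituting both bounds into the identity
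$$r_k=\frac1k\sum_{t<k}r_t+\frac1k\sum_{t<k}(t+1)(r_{t+1}-r_t).\qquad\blacksquare$$

## Appendix C. Proof of Lemma 5

Take $\kappa=\gamma\varepsilon^2/32$ and $K=\lceil8\gamma^{-1}\ln(2/\gamma)\rceil$, and fix $t<k$. Call a pair $(x,I)$ *bad* if the variance of $d(x,X')$ under $X'\sim i_{y(I,x)}$ is less than $2\kappa n\omega^2$.

Fix $I$. At least $n-k\ge n/2$ of the given $n$ events do not appear in it. As $x$ varies, $y(I,x)$ takes at most $2^t$ values. Applying Lemma 13 to each value gives
$$\Pr\big((X,I)\text{ is bad}\big)\le2^te^{-\gamma n/4}.$$

By (1), $M_t=\sum_Iw(I)\,p(\mathcal X(y(I,x)))\ge\gamma^t$, so $\pi_x(I)\le\gamma^{-t}w(I)$. Now draw $X\sim p$ and then $I\sim\pi_X$. The resulting pair is bad with probability at most
$$(2/\gamma)^ke^{-\gamma Kk/4}\le(\gamma/2)^k\le1/2.$$
The variance under the mixture (4) is at least the average of the variances under its components. Therefore $\mathbb EV_t(X)\ge\kappa n\omega^2$. ∎

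## Appendix D. Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* Order the events so that $\bar w_1\ge\dots\ge\bar w_v$. Put $\lambda=\ln(1/\gamma)$ and
$$j'=\Big\lceil\frac j\gamma\Big\rceil,\qquad k_1=\Big\lceil\sqrt{\frac{128\lambda j'v}{\kappa}}\Big\rceil,\qquad m=2Kk_1,\qquad k_2=\Big\lceil\frac{2m\lambda}{\gamma^2}\Big\rceil.$$
Each of these is at most a constant, depending on $\gamma$, times $\sqrt{jv}$. By Lemma 11 it suffices to match $\ell_j$ with some length of this order.

If $j'\ge v$ or $m\ge v$, give the whole report. Otherwise $k_1\ge j'$ and $m\ge2j'$. If the events after $j'$ have no weight, giving the first $j'$ events has loss zero. We may therefore rescale so that $\sum_{a>j'}\bar w_a=1$.

Let $y_x$ be an optimal unrestricted summary of $x$ of length $j$. Our truthful summary will begin with the first $l$ events, where $l$ is $m$ or $j'$. Let $p'$ be the distribution of the remaining events given $X_{\le l}=x_{\le l}$. It is $\gamma$-bounded. Let $q_x$ be the marginal of $i_{y_x}$ on those events. By (1) and $\gamma$-boundedness,
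$$q_x(z)\le\gamma^{-j}\Pr(X_{>l}=z)\le\gamma^{-j-l}\Pr(X_{\le l}=x_{\le l},\,X_{>l}=z)\le\gamma^{-j-l}p'(z).$$
So Lemmas 4 and 5 apply to $p'$, with $R=(j+l)\lambda$.

*Case 1: $\sum_{a>m}\bar w_a\le1/2$.* Take $l=m$ and add up to $k_2$ statements by Lemma 4, rescaling the remaining weights and dropping the variance term. The loss is then at most the loss of $y_x$ on the events after $m$, plus
$$\frac12\cdot\frac{(j+m)\lambda}{k_2}\le\frac{\gamma^2}2.$$
It remains to show that $y_X$ has expected loss at least $\gamma^2/2$ on the first $m$ events.

Put $\omega=\bar w_{j'}$. Every event not mentioned in $y_x$ is misread with probability at least $\gamma$, and only $j$ events are mentioned. So the loss of $y_x$ on the first $m$ events is at least
$$\gamma\Big(\sum_{a\le m}\min\{w(a,x_a),\omega\}-j\omega\Big).$$
Each value of $X_a$ has probability at least $\gamma$, so $\mathbb E\min\{w(a,X_a),\omega\}\ge\gamma\min\{\bar w_a,\omega\}$. Also $\sum_{a\le m}\min\{\bar w_a,\omega\}\ge j'\omega+1/2$. Since $\gamma j'\ge j$, the expected loss is at least $\gamma^2/2$.

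*Case 2: $\sum_{a>m}\bar w_a>1/2$.* Since $\sum_{n\le v}n^{-1/2}\le2\sqrt v$, some $n>m$ has $\bar w_n\ge1/(4\sqrt{nv})$. Take $l=j'$. The events $j'+1,\dots,n$ number at least $n/2\ge Kk_1$. Each has weight at least $\bar w_n$, and $(n-j')\bar w_n^2\ge1/(32v)$.

Apply (2) to $p'$ for each value of $X_{\le j'}$, and average. This gives
$$\tau_{j'+k_1}\le\ell_j+\frac{2j'\lambda}{k_1}-\frac{\kappa k_1}{64v}\le\ell_j.\qquad\blacksquare$$

*Proof of Corollary 7.* The truthful summarizers of the stated length form a compact convex set, on which $\mathrm{err}_{s'}$ is linear. The semantic loss of $s'$ for event weights $w$ is $\sum_{a,b}w(a,b)\,\mathrm{err}_{s'}(a,b)$. By Theorem 6,
$$\max_{\|w\|=1}\ \min_{s'}\ \sum_{a,b}w(a,b)\big(\mathrm{err}_{s'}(a,b)-\mathrm{err}_s(a,b)\big)\le0.$$
By the minimax theorem, a single $s'$ makes this sum nonpositive for every $w$. Now let $w$ be concentrated on one statement. ∎

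## Appendix E. Proof of Theorem 8

*Upper bound.* Let $\lambda=\ln(1/\gamma)$. If $k\le v/K$, apply (2) to half the Hamming weights. Take $n=v$, $\omega=1/v$, $R=j\lambda$, and let $q_x$ be the interpretation of an optimal summary of length $j$. This gives
$$\tau_k-\ell_j\le2\lambda\,j/k-\kappa\,k/v.$$
This inequality does not require $j\le k$. If $k>v/K\ge1$, use it at length $\lfloor v/K\rfloor\ge k/(2K)$ and apply Lemma 11. If $v<K$, the claimed bound is trivial for $C\ge2K$ and $c\le1$.

*Lower bound.* If $j>v/2$, the bound is trivial for $c\le1$ and $C\ge4$. Assume $j\le v/2$, and put
$$\beta=\tfrac12-\gamma,\qquad \Lambda=\frac{1-\gamma}{\gamma},\qquad \rho=1-\gamma+\gamma\Lambda^{-1/2}<1,\qquad g=\frac{j}{2k}\min\Big\{\beta,\ln\frac1\rho\Big\}.$$
Let $Z\in\{0,1\}$ be a hidden variable with odds $\Pr(Z=1)/\Pr(Z=0)=\Lambda^{-j}$. Given $Z$, the events are independent and of two kinds:

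- There are $j$ *signals*. Each occurs with probability $1-\gamma$ if $Z=1$, and $\gamma$ if $Z=0$.
- There are $n=v-j$ *ordinary* events. Each occurs with probability $\frac12+\frac\beta2+gZ$.

All these probabilities lie in $[\gamma,1-\gamma]$, so the source is $\gamma$-bounded. Let $N$ be the number of signals that occur. Let $S=\sum_a(2X_a-1)$, summed over the ordinary events.

For a summary $y$, let $\phi$ be the probability of $Z=1$ given $\mathcal X(y)$. An unmentioned ordinary event $a$ is read correctly with probability
$$\tfrac12+(\tfrac\beta2+g\phi)(2X_a-1).$$
The summary asserting that all signals occurred has $\phi=1/2$. Under it, the expected number of events read correctly is at least $n/2+(\beta+g)S/2$. Under a truthful summary of length $k$, this number is at most $n/2+(\beta/2+g\phi)S+k+j$. Hence, with $\phi$ taken from an optimal truthful summarizer,
$$v(\tau_k-\ell_j)\ge g\,\mathbb E[(\tfrac12-\phi)S]-2k. \tag{5}$$

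Next we bound $\phi$. Stating that a signal occurred multiplies the odds of $Z=1$ by $\Lambda$. Stating that an ordinary event occurred multiplies them by at most $1+2g$. Every other statement lowers them. So a truthful summary produces odds $o\le\Lambda^{N-j}e^{2gk}$. Since $o/(1+o)\le\sqrt o/2$,
$$\phi\le\Phi:=\min\{1,\ \tfrac12\Lambda^{(N-j)/2}e^{gk}\}.$$
Given $Z$, each signal is absent with probability at least $\gamma$. Therefore
$$\mathbb E[\Phi\mid Z]\le\tfrac12\rho^je^{gk}\le\tfrac12\sqrt\rho.$$

Write $S_-=\max\{-S,0\}$, so that $\phi S\le\Phi S+S_-$. Given $Z$, the variable $S$ is independent of $\Phi$, has mean $\mu\ge\beta n$, and has variance at most $n$. Since $S_-\le(S-\mu)^2/(4\mu)$, we get $g\,\mathbb ES_-\le g/(4\beta)\le1$. Substituting into (5),
$$v(\tau_k-\ell_j)\ge\tfrac12(1-\sqrt\rho)\,\beta gn-3k.$$
As $n\ge v/2$ and $g$ is a constant multiple of $j/k$, this is the lower bound. ∎

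## Appendix F. Proofs of Theorems 9 and 10

*Proof of Theorem 9.* Let $U=U(X)$ be the output of an optimal deterministic summarizer of length $j$. Apply Lemma 4 to half the Hamming weights, with
$$q=p(\,\cdot\mid U=U(x)),\qquad R=-\ln\Pr(U=U(x)).$$
The mean of $R$ is the entropy of $U$, which is at most $\ln\big(2^j\binom vj\big)\le j\ln(2ev/j)$. Let $B_a=\min_b\Pr(X_a=b\mid U)$. Averaging over $x$ gives
$$\tau_k\le\frac1v\sum_a\mathbb E\,[2B_a(1-B_a)]+\frac{2j}k\ln\frac{2ev}j.$$
The interpretation is a function of $U$, so $\frac1v\sum_a\mathbb EB_a\le\ell_j$. Also $\ell_j\le1/2$, as is seen by truthfully giving a fixed set of events. The bound follows because $2t(1-t)$ is concave and increasing on $[0,1/2]$.

Both examples have the form $p=(1-\nu)p_0+\nu p_1$ with $\nu>0$ small. For $y\subset x$ with $p_0(x)>0$, the interpretation $i_y$ tends to $p_0(\,\cdot\mid\mathcal X(y))$ as $\nu\to0$. So each $\tau_k$ tends to its value under $p_0$.

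(a) Under $p_0$, event 1 is absent and the others occur independently with probability $\delta$. Under $p_1$, only event 1 occurs. Asserting event 1 has loss at most $\delta+1/v$. Under $p_0$ each true statement lowers the loss by at most $1/v$, so
$$\tau_k\ge2\delta(1-\delta)\frac{v-1}v-\frac kv>2\delta(1-\delta)-\frac{k+1}v.$$

(b) Take $j$ blocks, each with an independent uniform key $\Theta\in\mathbb F_2^r$. A block has $2^r$ *code* events with values $\langle\Theta,z\rangle$, for $z\in\mathbb F_2^r$. It also has $2^r$ *flags* indexed by $\mathbb F_2^r$. Under $p_0$ no flag occurs. Under $p_1$ exactly the flag indexed by $\Theta$ occurs in each block. Asserting these $j$ flags determines all the code events, so $\ell_j\le j/v$.

Under $p_0$, giving $t$ code events of a block determines at most a fraction $2^{\min\{t,r\}-r}\le2^{-r}+t/r$ of its code events. Each of the others is misread with probability $1/2$. For $k\le jr/4$ it follows that
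$$\tau_k\ge\frac14\Big(1-2^{-r}-\frac k{jr}\Big)\ge\frac5{32}>\frac18.\qquad\blacksquare$$

*Proof of Theorem 10.* Use $j$ signals and $n$ ordinary events, independent given a hidden bit $Z$ whose odds are $3^{-j/2}$.

- If $Z=1$, signals occur with probability $3/4$ and ordinary events with probability $1/4$.
- If $Z=0$, these probabilities are $1/4$ and $5/8$.

The source is $\frac14$-bounded. For each pair of ordinary events, give weight 1 to whichever of the meanings "they agree" and "they differ" holds. Then $d(x,x')=(n^2-G^2)/4$, where $G=\sum_a(2x_a-1)(2x'_a-1)$ is summed over the ordinary events. Minimizing the loss thus means maximizing $Q=\mathbb E_{X'\sim i_y}G^2\in[0,n^2]$.

Define $N$, $S$ and $\phi$ as in Appendix E. Call a report *typical* if $N\le j/2$ and $S\ge n/5$. We have $\Pr(Z=1)\le n^{-3}$, so by Hoeffding's inequality a report is atypical with probability $O(n^{-3})$. Fix a typical report.

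Asserting all the signals gives $\phi\ge1-n^{-3}$, and hence
$$Q\ge S^2/4+3n/4-1.$$

Now take a truthful summary that mentions $t\le n/100\le S/20$ ordinary events. If $t=0$, then $\phi\le1/2$ and $Q\le5S^2/32+n$. If $t\ge1$, condition the interpretation further on $Z$.

- Given $Z=1$, the mean of $G$ lies in $[(t-S)/2,\,(3t-S)/2]$ and its variance is at most $3n/4$.
- Given $Z=0$, the mean of $G$ lies in $[0,\,5S/16]$ and its variance is at most $n$.

In every case, for large $n$,
$$Q\le(S-1)^2/4+3n/4.$$
So on typical reports the false summary has $Q$ larger by at least $n/10-2$. Atypical reports change the mean difference by only $O(1/n)$. Hence $\tau_k>\ell_j$ for all $k\le n/100$. ∎
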